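\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Non-adaptive Group Testing on Graphs without the Local Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kameli (2018) bounded the number of non-adaptive tests that locate a defective copy of a graph $H$ inside a graph $G$, where a test reports whether an induced subgraph of $G$ contains a defective edge. His proof uses two versions of the Lov\'asz Local Lemma. We prove the same bound, constants included, from one elementary estimate and the union bound. The main observation is that the separation probability guaranteed for two overlapping copies of $H$ doubles when the copies are vertex-disjoint. The proof also shows that Kameli's number of tests, drawn at random, succeeds with probability more than $0.9$.
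\end{abstract}

\section{Introduction}

\textit{Group testing}, which goes back to Dorfman \cite{dorfman}, asks for the defective members of a set when one may only ask whether a chosen subset contains any of them. A strategy is \textit{non-adaptive} if all its questions are fixed before any answer is seen. In the graph version of Aigner \cite{aigner}, the defective object is an edge of a known graph $G$ and the questions are induced subgraphs of $G$.

Kameli \cite{kameli} replaced the defective edge by a defective subgraph isomorphic to a given graph $H$. For complete $G$ this is the problem of \textit{learning a hidden subgraph}, studied by Grebinski and Kucherov \cite{gk} for Hamiltonian cycles, by Alon et al.\ \cite{abkrs} for matchings, and by Alon and Asodi \cite{aa} for stars and cliques. The main theorem of \cite{kameli}, Theorem~\ref{main} below, bounds the number of non-adaptive tests for arbitrary $G$ and $H$. Its proof analyses one random test through four lemmas, which rest on a high probability version of the Local Lemma. It then applies the symmetric Local Lemma to the pairs of copies of $H$.

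Two other arguments are close to ours. Angluin and Chen \cite{ac} considered a graph with $k$ edges and two non-adjacent vertices with at most $d$ neighbours in total. They showed that a vertex set sampled at rate $p$ contains both vertices and spans no edge with probability at least
\begin{equation}\label{additive}
p^2(1-dp-kp^2);
\end{equation}
we take this formulation from Abasi and Bshouty \cite[Lemma 1]{ab}. Gonen, Langberg and Sprintson \cite{gls}, working with ordinary group tests, applied the union bound to all pairs from a known list of candidates.

Combining these two arguments gives Kameli's bound up to a constant factor, but it loses in two places. First, \eqref{additive} is too weak for some $H$ (see Section~\ref{remarks}). Second, the plain union bound over pairs of $m$ copies produces the term $2\ln m$, whereas Theorem~\ref{main} has only $\ln m+O(1)$ when each copy meets boundedly many others. The second loss is the reason given in \cite{kameli} for using the Local Lemma.

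Our proof avoids both losses. We keep the independent vertex sampling of \cite{ac,kameli}, and we use the same separating event as those papers. The new points are a choice of $p$ that bounds the probability of this event by one short inequality, and a gain of a factor $2$ for vertex-disjoint copies. That factor cancels the $2$ in $2\ln m$, so the union bound suffices. Sorting pairs by their overlap is itself a familiar device in random coding; see Vorobyev \cite{vorobyev} for a related use in another test model. None of the results mentioned above is assumed in what follows.

\section{Notation}

Graphs are finite and simple. As in \cite{kameli}, $H$ is a subgraph of $G$ with $k\geq1$ edges, maximum degree $\Delta$ and no isolated vertices. Its \textit{copies} $H_1,\dots,H_m$ are the subgraphs of $G$ isomorphic to $H$, induced or not, and exactly one of them is defective.

Let $r_G(H)$ be the largest number of other copies with which a single copy shares a vertex, and put $r=\max\{1,r_G(H)\}$. The bound in \cite{kameli} involves $\ln r_G(H)$, so $r=r_G(H)$ whenever that bound is defined.

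A \textit{test} is an induced subgraph of $G$. It \textit{distinguishes} two copies if it contains an edge of one and no edge of the other. A list of tests \textit{finds the defective subgraph} if every two distinct copies are distinguished by some test on the list.

\section{Main result}

We prove the following statement, which is Theorem 1 of \cite{kameli}.

\begin{thm}\label{main}
There are $t$ tests that find the defective subgraph, where
\[
t=1+\left\lceil\frac{\ln(4er)+\ln m}{\ln\frac{1}{1-P_{k,\Delta}}}\right\rceil
\]
and
\[
P_{k,\Delta}=\frac{1}{2k\Delta}\Big(1-\frac1{2\Delta}\Big)^{2\Delta-1}
\left(1-\sqrt{\frac1{2k\Delta}}\Big(1-\frac1{2\Delta}\Big)^{\Delta-1}\right)^{2\Delta-2}.
\]
\end{thm}

Set
\[
p=\frac1{\sqrt{2k\Delta}},\qquad q=\frac{p^2}{2}=\frac1{4k\Delta}.
\]
A \textit{random test} is the subgraph induced by keeping each vertex of $G$ independently with probability $p$. We need one fact about such a test.

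\begin{lem}\label{one}
A random test distinguishes two distinct copies $H_i$ and $H_j$ with probability at least $q$. If they are vertex-disjoint, the probability is at least $2q$.
\end{lem}

\begin{proof}
The copies are distinct, have $k$ edges each and have no isolated vertices, so some edge $uv$ of $H_i$ is not in $H_j$. Let $d$ be the number of edges of $H_j$ that meet $\{u,v\}$. Then $d\le k$ and $d\le2\Delta$.

Both $u$ and $v$ are kept with probability $p^2$. Each of the $d$ edges has one end outside $\{u,v\}$, and, independently, all these ends are discarded with probability at least $(1-p)^d$. Given these two events, each of the other $k-d$ edges of $H_j$ lies in the test with probability $0$ or $p^2$. By the union bound, the test contains $uv$ and no edge of $H_j$ with probability at least $cp^2$, where
\[
c=(1-p)^d\big(1-(k-d)p^2\big).
\]

If $d=0$, as it is for vertex-disjoint copies, then $c=1-kp^2\geq\frac12$. If $d=k=1$, then $c=1-p\geq1-1/\sqrt2>\frac14$. Otherwise $k\geq2$, so $p$ and $(k-d)p^2$ lie in $[0,\frac12]$. On this interval $1-x\geq4^{-x}$ by convexity, and hence $c\geq4^{-(dp+(k-d)p^2)}$. Since $2dp\le1+d^2p^2$ and $d(d-2)\le k(2\Delta-2)$,
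\begin{equation}\label{exponent}
dp+(k-d)p^2\le\frac12+\frac{p^2}{2}\big(2k+d(d-2)\big)\le1 .
\end{equation}
So $c\geq\frac14$ in every case.

Exchanging $H_i$ and $H_j$ gives a second event, disjoint from the first, with the same lower bounds. The total probability is therefore at least $2\cdot\frac14p^2=q$, and at least $2\cdot\frac12p^2=2q$ for vertex-disjoint copies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Draw $t$ independent random tests and put $y=mr(1-q)^t$. There are fewer than $m^2/2$ pairs of copies, and at most $mr/2$ of these pairs share a vertex. By Lemma~\ref{one} and the inequality $1-2q\le(1-q)^2$,
\begin{equation}\label{union}
\Pr(\text{some pair is not distinguished})
<\frac{mr}{2}(1-q)^t+\frac{m^2}{2}(1-q)^{2t}
\le\frac{y+y^2}{2}.
\end{equation}
It remains to check that $y\le1$. The last factor of $P_{k,\Delta}$ lies in $(0,1]$. The middle factor is the reciprocal of $\big(1+\frac1{2\Delta-1}\big)^{2\Delta-1}$, which is at least $2$ by Bernoulli's inequality. Thus $0<P_{k,\Delta}\le q$, and the choice of $t$ gives
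\[
y\le mr(1-P_{k,\Delta})^t\le\frac1{4e}.\qedhere
\]
\end{proof}

In particular, these $t$ random tests succeed with probability more than $1-\frac1{4e}>0.9$. Because \eqref{union} holds for any number of tests, it also gives a sharper bound and a randomized algorithm.

\begin{thm}\label{random}
Let $0<\delta\le1$, and let $t$ be an integer with
\[
t\geq\frac{\ln(mr/\delta)}{\ln\frac1{1-q}}.
\]
Then $t$ independent random tests find the defective subgraph with probability more than $1-\delta$. In particular, some list of $\lceil4k\Delta\ln(mr)\rceil$ tests finds it.
\end{thm}

\begin{proof}
Here $y\le\delta\le1$, so the right side of \eqref{union} is at most $\delta$. For the last assertion, take $\delta=1$ and use $\ln\frac1{1-q}\geq q$.
\end{proof}

Since $r\le m$ and $P_{k,\Delta}\le q$, this contains the randomized result \cite[Theorem 4]{kameli}, which uses $\ln(m^2/\delta)\big/\ln\frac1{1-P_{k,\Delta}}$ tests.

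\section{Concluding remarks}\label{remarks}

The factor $(1-p)^d$ in Lemma~\ref{one} cannot be replaced by its linear estimate. If $H$ is a matching with two edges and $d=2$, then \eqref{additive}, applied in both directions, guarantees no more than $2p^2(1-2p)\le\frac2{27}$, whatever the value of $p$. This is below $P_{2,1}=\frac18$.

The proof of \cite[Theorem 3]{kameli} ends with a different expression for $P_{k,\Delta}$ from the one stated there. It comes from the parameter choice $\epsilon=3/\Delta$, which requires $\Delta>3$. That expression is at most $\frac6{k\Delta}(1-\frac3\Delta)^{2\Delta-1}\le\frac{6e^{-5}}{k\Delta}<q$, so our proof covers it as well.

Finally, the proof of Lemma~\ref{one} uses only two properties of $p$, namely $kp^2\le\frac12$ and the last inequality of \eqref{exponent}. Since also $d(d-2)\le2\Delta(2\Delta-2)$, both hold for $p=1/\sqrt{2M}$ with $M=k+2\Delta(\Delta-1)$. Theorem~\ref{random} therefore remains true with this $p$ and $q=1/(4M)$, and
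\[
\big\lceil\,4\min\{k\Delta,\;k+2\Delta(\Delta-1)\}\,\ln(mr)\big\rceil
\]
tests always suffice. The order of magnitude $O((k+\Delta^2)\log m)$ already follows from \eqref{additive} and the plain union bound, so only the explicit form is claimed here.

\end{document}
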